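\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\of}{\overline{f}}

\title{\textsf{Approximating the Radius of Robust Feasibility of Uncertain Discrete Nonlinear Programs in Polynomial Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radius of robust feasibility measures how much data uncertainty a program can absorb before its robust counterpart becomes infeasible. The known tractable formulas for it rely on convexity. Can the radius be calculated when the variables are discrete and the constraints are nonlinear, so that even its positivity is undecidable? We show that, under ball uncertainty, it has a randomized polynomial-time approximation scheme, with an additive error relative to the norm of the data. For mixed-integer programs of size $L$ with polynomial constraints of degree $d$, accuracy $\epsilon$ is reached in time $(L/\epsilon)^{O(d^2/\epsilon^2)}$. The numbers of variables and constraints are arbitrary, and no convexity is assumed. The same algorithm solves the robust counterpart with a small loss in the radius and none in the objective. Under the Gap Exponential Time Hypothesis, the exponent $1/\epsilon^2$ is optimal, and binary linear programs with $\ell_p$-ball uncertainty have such a scheme exactly when $1<p<\infty$. We give applications to mixed-integer conic programs and to sparse support vector machines.
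\end{abstract}

\section{Introduction}

Consider the discrete nonlinear conic program
\[
(P)\qquad \min_{x\in D}\ c(x)\quad\text{s.t.}\quad
\begin{bmatrix} f_1(x)\\ \vdots\\ f_m(x)\end{bmatrix}\in -K,
\]
where $K\subsetneq\R^m$ is a closed cone, not necessarily convex, the $f_i$ are polynomials of degree at most $d$, and $c$ is separable. The domain $D\subseteq\R^n$ may prescribe continuous, integer, binary, semi-continuous or categorical variables, with or without bounds. It may also be the set of bases of a matroid. This model includes:
\begin{description}
\item[\textrm{(MILPs)}] mixed-integer linear programs, where $K=\R^m_+$ and $d=1$;
\item[\textrm{(MIPPs)}] mixed-integer polynomial programs, convex or not, where $K=\R^m_+$;
\item[\textrm{(MISOCPs, MISDPs)}] mixed-integer programs over second-order or semidefinite cones.
\end{description}
Following the robust optimization approach \cite{BEN}, we require the constraint to hold for all coefficients near given nominal ones.

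\medskip
\noindent(\textbf{Uncertainty sets}) For a polynomial $f=\sum_{|\alpha|\le d}f_\alpha x^\alpha$, put
\[
\|f\|_B^2:=\sum_\alpha \binom d\alpha^{-1}f_\alpha^2,\qquad
\binom d\alpha:=\frac{d!}{\alpha_1!\cdots\alpha_n!\,(d-|\alpha|)!}.
\]
This is the Bombieri norm \cite{BBEM} of the homogenization of $f$. Given nominal polynomials $\of=(\of_1,\dots,\of_m)$ and $r\in\R^m_+$, the $i$th row ranges over the ball $\mathcal U_{r_i}:=\{f_i:\|f_i-\of_i\|_B\le r_i\}$. For $d=1$ and $\of_i=\overline a_i^Tx+\overline b_i$, this is the usual Euclidean ball around $(\overline a_i,\overline b_i)$. The \emph{robust counterpart} $(P_r)$ minimizes $c$ over
\[
F_r(\of):=\{x\in D:\ f(x)\in-K\ \text{ for all } f_i\in\mathcal U_{r_i},\ i=1,\dots,m\}.
\]
The \emph{radius of robust feasibility} (RRF), denoted by $\rho(\of)$, is the supremum of the common radii for which this set is nonempty.

Formulas for the RRF are known for linear programs \cite{GJLV} and for classes of convex polynomial programs \cite{GJLL}. Goberna, Jeyakumar and Li \cite{GJL} obtained computable bounds for linear conic programs, and they proposed the calculation of the RRF of uncertain discrete nonlinear problems as a topic for further work. For MILPs, Liers, Schewe and Th\"urauf \cite{LST} compared the RRF with that of the continuous relaxation and computed it by methods that solve mixed-integer subproblems. Robust integer programs are intractable in the worst case; see \cite{PKGH} for a recent classification. There are tractable special cases, such as ball uncertainty in the objective of a polynomially solvable binary problem \cite{BS}. To our knowledge, no polynomial-time approximation scheme was known for the RRF of a discrete program, even a binary linear one.

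The general tools of discrete optimization do not supply such a scheme. Approximate integer programming \cite{Dad} takes time exponential in $n$, and approximate Pareto sets \cite{PY} have size exponential in $m$. Randomized rounding \cite{RT,CVZ} is accurate enough for integer solutions with $\|x\|^2\gg\log m$, but listing the remaining solutions takes quasi-polynomial time. The closest earlier results are the schemes for the closest string problem \cite{LMW,MS} and for minimax approval voting \cite{CKSS}, whose exponents are $O(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$. They treat small solutions by searches tailored to Hamming distances.

Let $L$ be the encoding length of the input, and put
\[
\omega_i:=\|\of_i-\of_i(0_n)\|_B,\qquad \omega:=\max_i\omega_i,
\]
so that $\omega=\max_i\|\overline a_i\|$ when $d=1$. Our contributions are the following.
\begin{description}
\item[(i)] We compute, in randomized time $(L/\epsilon)^{O(d^2/\epsilon^2)}$, a list of points of $D$, the most robust of which tolerates a radius $\widehat\rho$ with
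\begin{equation}\label{eq:main}
(1-\epsilon)\rho(\of)-\epsilon\,\omega\ \le\ \widehat\rho\ \le\ \rho(\of).
\end{equation}
The list does not depend on $K$. Its most robust point is easily identified for MILPs, MIPPs and MISOCPs, and is identified within a factor $\pi/2$ for MISDPs.
\item[(ii)] In the same time we solve $(P_r)$, over any prescribed bounded region, with a similar loss in the radii and with no loss in the objective or in the constraint $x\in D$.
\item[(iii)] Under the Gap Exponential Time Hypothesis, we show that the exponent $1/\epsilon^2$ is optimal, already for binary linear programs. For these programs a scheme exists under $\ell_p$-ball uncertainty when $1<p<\infty$, but not for the two polytopes $p=1$ and $p=\infty$.
\end{description}
The main new tool is Lemma \ref{lem:key}. It uses a short random sequence of linear programs to find a fractional solution that can be rounded accurately, however coarse the domain is.

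Section 2 fixes the model. Section 3 constructs the list and proves \eqref{eq:main}. Section 4 treats particular cones, lower bounds and support vector machines. Section 5 concludes, and the appendix contains the auxiliary proofs.

\section{Preliminaries and Radius of Robust Feasibility}

We write $\|\cdot\|$ for the Euclidean norm, $\B_n$ for its closed unit ball, and $0_n$, $1_n$ for the vectors of zeros and ones. All data are rational. Polynomials are given by their nonzero terms, $d\ge1$ is given in unary, and we assume $\omega>0$. In each algorithmic statement, $L$ is the total encoding length of the input, including $\epsilon\in(0,1)$. \emph{With high probability} means with probability at least $1-2^{-L}$. Our algorithms return lists of points, so the failure probability can be reduced further by merging the lists of independent runs. As usual, algorithms may sample from explicit rational distributions.

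\begin{definition}[\textbf{Domains and objectives}]\label{def:domain}
Throughout, $(D,c)$ is of one of two types.
\begin{description}
\item[(D1)] $D=D_1\times\dots\times D_k$ and $c(x)=\sum_jc_j(x_j)$, where $x_j\in\R^{n_j}$ is the $j$th \emph{block} of $x$. Each $D_j$ is either a finite list of vectors with given costs, or a finite union of \emph{pieces} of $\R$. A piece is a closed interval, possibly unbounded, or the set of integers in one. Each piece carries an affine cost, and $c_j(t)$ is the least cost among the pieces containing $t$.
\item[(D2)] $D\subseteq\{0,1\}^n$ is the set of bases of a matroid with a polynomial-time independence test, and $c$ is linear. Here the blocks are the coordinates.
\end{description}
\end{definition}

Type (D1) allows linear objectives, fixed charges and the number of nonzero entries of $x$. Type (D2) includes spanning trees.

\begin{definition}[\textbf{Admissible set and radius of robust feasibility}]
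As in \cite{GJL}, let
\[
C(\of):=\{r\in\R^m_+:F_r(\of)\ne\emptyset\},\qquad
\rho(\of):=\sup\{t\ge0:t1_m\in C(\of)\}.
\]
We do not assume that the nominal problem is feasible, and we put $\sup\emptyset:=0$.
\end{definition}

Let $\phi_K(y):=\inf\{\|y-z\|_\infty:z\notin-K\}$. This function is nonnegative, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$, and it vanishes at $0_m$. The \emph{margin} of a point $x$ is
\[
\psi(x):=\frac{\phi_K(\of(x))}{\|(x,1)\|^d}.
\]

\begin{proposition}[\textbf{Robust feasibility of a point}]\label{prop:box}
A point $x\in D$ lies in $F_r(\of)$ if and only if
\begin{equation}\label{eq:box}
\of(x)+\|(x,1)\|^d\prod_{i=1}^m[-r_i,r_i]\subseteq-K.
\end{equation}
For $t>0$, it lies in $F_{t1_m}(\of)$ if and only if $t\le\psi(x)$. Hence $\rho(\of)=\sup_{x\in D}\psi(x)\le\max_i\|\of_i\|_B$.
\end{proposition}

\begin{proof}
We have $\sum_\alpha\binom d\alpha x^{2\alpha}=\|(x,1)\|^{2d}$. By the Cauchy--Schwarz inequality and its equality case, the functional $h\mapsto h(x)$ therefore has norm $\|(x,1)\|^d$ with respect to $\|\cdot\|_B$. The rows are perturbed independently, which gives \eqref{eq:box}. Since $K$ is closed, for $t>0$ the inclusion $y+t[-1,1]^m\subseteq-K$ is equivalent to $t\le\phi_K(y)$. The last bound follows from $\phi_K(y)\le\|y\|_\infty$.
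\end{proof}

\begin{example}[\textbf{Illustrative example}]
Take $K=\R^2_+$ and $\of(x)=(2x,-x-3)$, the illustrative system of \cite{GJL}. On the interval $[-3,0]$ its RRF is $\sqrt2$, attained at $x=-1$. The set $D=\{-3,-2,0\}$ has the same convex hull. However, its admissible set is the union of the three boxes in $\R^2_+$ with upper corners $(6/\sqrt{10},0)$, $(4/\sqrt5,1/\sqrt5)$ and $(0,3)$, and its RRF is $1/\sqrt5$.
\end{example}

\begin{example}[\textbf{An additive error is unavoidable}]
Let $h_1,\dots,h_l$ be quadratic polynomials with integer coefficients. The system $\pm h_i(x)-\frac12\le0$ on $D=\Z^n$ has positive RRF if and only if the $h_i$ have a common integer zero. Every Diophantine equation reduces to such a system, so the positivity of $\rho(\of)$ is undecidable \cite{Mat}. Thus the term $\epsilon\omega$ cannot be removed from \eqref{eq:main}, whatever the running time.
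\end{example}

The next two lemmas reduce polynomials to linear forms and unbounded domains to bounded ones. Their elementary proofs are in the appendix.

\begin{lemma}[\textbf{Linear forms that control the data}]\label{lem:lin}
One can compute in polynomial time a finite set $G\subseteq\Q^n$ with the following property. If $\|(x,1)\|\le R$, $\|(x',1)\|\le R$ and $|g^T(x-x')|\le\tau\|g\|$ for all $g\in G$, then
\[
|\of_i(x)-\of_i(x')|\le d\,\omega_i\,\tau R^{d-1},\qquad i=1,\dots,m.
\]
\end{lemma}

\begin{lemma}[\textbf{Truncation}]\label{lem:trunc}
Given a rational $\delta>0$, one can compute in polynomial time a number $M$, independent of $K$, such that
$\sup\{\psi(x):x\in D,\ \|x\|\le M\}\ge\rho(\of)-\delta$.
\end{lemma}

\section{Bounds for Radius of Robust Feasibility via Finite Covers}

Let $V_j\subseteq\Q^{n_j}$, $j=1,\dots,k$, be finite sets. A \emph{fractional point} is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of probability distributions on these sets. Points of $\prod_jV_j$ are identified with tuples of Dirac distributions. We write $\xi$ for a random vector whose block $\xi_j$ has law $\mu_j$. The expectation of a sum of functions of single blocks is linear in $\mu$ and does not depend on the joint law.

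Rounding an arbitrary fractional point may change a linear form by as much as the size of the solution. The following lemma finds a fractional point for which this does not happen. Its potential is an exponential version of the one used to analyze the perceptron, in the form of the Cameron--Martin density of a shifted Gaussian. The alternative ``either spread out, or concentrated on something that can be guessed'' is in the spirit of \cite{ALWZ}.

\begin{lemma}[\textbf{Fractional points that can be rounded}]\label{lem:key}
Let $R>0$ be rational, let $\lambda$ and $1/\eta$ be positive integers, and put
\[
\kappa:=4^6,\qquad \sigma:=(\kappa+1)\lambda/\eta,\qquad\theta:=\lambda\sigma/R.
\]
Suppose that $V_j\subseteq R\,\B_{n_j}$ for all $j$, and let $G\subseteq\B_n\cap\Q^n$ be finite. Let $\mathcal M$ be a polytope of fractional points, defined by rational inequalities of polynomial size that can be separated in polynomial time.

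There is a randomized procedure, running in time polynomial in $L$ and $\sigma$, that either fails or returns $\mu\in\mathcal M$ with
\begin{equation}\label{eq:mgf}
\prod_{j=1}^k\E\,4^{\pm\theta g_j^T(\xi_j-\E\xi_j)}\le4^{\kappa\lambda^2}\qquad\text{for all }g\in G.
\end{equation}
If $\mathcal M$ contains a point $v^*\in\prod_jV_j$ with $\|v^*\|\le R$, then the procedure succeeds with probability at least $2^{-\sigma^2-1}$.
\end{lemma}

\begin{proof}
After multiplying all the $V_j$ by $\sigma/R$, we may assume that $R=\sigma$ and $\theta=\lambda$. Put $s:=\sigma^2$.

For each $g\in G$ and each $j$ with $g_j\ne0$, let $a\in\R^n$ equal $\lambda g_j$ on block $j$ and zero elsewhere, and let $N:=\lceil1/\|a\|\rceil$. Let $U$ be the set of all the resulting vectors $\pm Na$. We may assume that $U$ and $\mathcal M$ are nonempty. For $y\in\Q^n$ and $u\in U$, define
\[
h_{y,u}(z):=2^{\lfloor 2u^T(z-y)-\|u\|^2\rfloor}.
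\]
This function depends on one block of $z$, so $\E_\mu h_{y,u}$ is a rational linear function of $\mu$.

\emph{The procedure.} Start with $y_0=0_n$. In round $t=0,1,\dots,s$, solve the linear program
\begin{equation}\label{eq:lp}
\min_{\mu\in\mathcal M}\ \max_{u\in U}\ \E_\mu h_{y_t,u}.
\end{equation}
If its value is at most $2$, stop and return a minimizer. Otherwise, the minimax theorem gives a probability distribution $\pi$ on $U$ with
\begin{equation}\label{eq:dual}
\sum_{u\in U}\pi_u\,\E_\mu h_{y_t,u}>2\qquad\text{for all }\mu\in\mathcal M.
\end{equation}
Draw $u$ according to $\pi$ and set $y_{t+1}:=y_t+u$. The procedure fails if it stops in none of these rounds.

We have $\|u\|\le\lambda+1$ and $\|y_t\|\le s(\lambda+1)$ for $t\le s$, so all the exponents in $h_{y_t,u}$ are polynomially bounded in $\sigma$. Hence \eqref{eq:lp} is solved in polynomial time by the ellipsoid method \cite{GLS}. The same holds for the linear program that defines an optimal $\pi$, since its separation problem is linear optimization over $\mathcal M$.

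\emph{Probability of success.} Let $\Phi(y):=2^{-\|v^*-y\|^2}\in(0,1]$. Then
\[
\Phi(y+u)=\Phi(y)\,2^{2u^T(v^*-y)-\|u\|^2}\ge\Phi(y)\,h_{y,u}(v^*).
\]
Apply \eqref{eq:dual} with $\mu=v^*$. It shows that, whenever round $t$ does not stop, the conditional expectation of $\Phi(y_{t+1})$ is at least $2\Phi(y_t)$.

Let $A_t$ be the event that none of the rounds $0,\dots,t-1$ stops. Put $\alpha_t:=\E[\Phi(y_t)\mathbf 1_{A_t}]$, and let $\beta_t$ be the probability of stopping in round $t$. Since $\Phi\le1$,
\[
\alpha_{t+1}\ge2\,\E[\Phi(y_t)\mathbf 1_{A_{t+1}}]\ge2(\alpha_t-\beta_t).
\]
Iterating $\alpha_t\le\beta_t+\alpha_{t+1}/2$ gives
\[
2^{-s}\le\alpha_0\le\sum_{t=0}^s2^{-t}\beta_t+2^{-s-1}\alpha_{s+1}\le\sum_{t=0}^s\beta_t+2^{-s-1}.
\]
So the procedure stops with probability at least $2^{-s-1}$.

\emph{Proof of \eqref{eq:mgf}.} Suppose that the procedure stops at $y$ and returns $\mu$. Fix $a$ and $u=Na$ as above, and put $Y:=u^T(\xi-y)$. Then
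\[
\E\,4^{\pm Y}\le2^{\|u\|^2+1}\,\E_\mu h_{y,\pm u}\le2^{\|u\|^2+2}.
\]
Let $Y'$ be an independent copy of $Y$. The variable $Z:=(Y-Y')\ln4$ is symmetric, so $\E\cosh Z=\E4^Y\,\E4^{-Y}\le4^{\|u\|^2+2}$. By Jensen's inequality,
\[
\E\,4^{\pm a^T(\xi-\E\xi)}=\E\,4^{\pm(Y-\E Y)/N}\le\E\cosh(Z/N).
\]
If $\|a\|\ge1$, then $N=1$ and the right-hand side is at most $4^{3\|a\|^2}$. If $\|a\|<1$, then $\|u\|<2$ and $1/N\le\|a\|$. In this case the power series of $\cosh$ gives
\[
\E\cosh(Z/N)\le1+N^{-2}\,\E\cosh Z\le1+\kappa\|a\|^2.
\]
In both cases the bound is at most $4^{\kappa\|a\|^2}=4^{\kappa\lambda^2\|g_j\|^2}$. Multiplying over $j$ proves \eqref{eq:mgf}.
\end{proof}

We use \eqref{eq:mgf} as follows. Suppose that the joint law of $\xi$ satisfies
\begin{equation}\label{eq:neg}
\E\,4^{\pm\theta g^T\xi}\le\prod_j\E\,4^{\pm\theta g_j^T\xi_j},
\end{equation}
as it does when the blocks are independent. Since $\theta\eta R=(\kappa+1)\lambda^2$, Markov's inequality yields
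\begin{equation}\label{eq:tail}
\Pr\big(|g^T(\xi-\E\xi)|>\eta R\big)\le2\cdot4^{-\lambda^2}.
\end{equation}

We also need three published results.
\begin{description}
\item[(R1)] (Feige \cite[Theorem 1]{Fei}) If $X_1,\dots,X_l$ are independent nonnegative random variables with $\E X_j\le1$, then $\Pr(\sum_jX_j<\sum_j\E X_j+1)\ge1/13$.
\item[(R2)] (Chekuri, Vondr\'ak and Zenklusen \cite[Theorem 1.1]{CVZ}) Given a point $z$ of a matroid base polytope, one can sample in polynomial time a base $\xi$ such that $\E\xi=z$ and, for every set $T$ of coordinates, $\E\prod_{j\in T}\xi_j\le\prod_{j\in T}z_j$ and $\E\prod_{j\in T}(1-\xi_j)\le\prod_{j\in T}(1-z_j)$.
\item[(R3)] (Brualdi \cite{Bru}) For any two bases $A,A'$ of a matroid, there is a bijection $e\mapsto e'$ from $A\setminus A'$ to $A'\setminus A$ such that every set $(A\setminus\{e\})\cup\{e'\}$ is a base.
\end{description}

\begin{theorem}[\textbf{A computable cover of a discrete domain}]\label{thm:cover}
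Let $(D,c)$, a finite set $G\subseteq\Q^n$ and rationals $R>0$, $\gamma$, $\epsilon$ be given. A randomized algorithm computes, in time $(L/\epsilon)^{O(1/\epsilon^2)}$, a finite set
\[
S\subseteq\{x\in D:\ c(x)\le\gamma,\ \|x\|\le(1+\epsilon)R\}
\]
that has the following property with high probability. For every $x^*\in D$ with $c(x^*)\le\gamma$ and $\|x^*\|\le R$, there is $x\in S$ with
\begin{equation}\label{eq:cover}
|g^T(x-x^*)|\le\epsilon R\,\|g\|\qquad\text{for all }g\in G.
\end{equation}
\end{theorem}

\begin{remark}
We make two comments before the proof.
\begin{itemize}
\item (Existence and computation) The existence of a cover of this size is classical, and Step 1 below is the perceptron argument of \cite{Zha}. Its centers do not lie in $D$. The content of the theorem is that points of $D$ near them can be found efficiently.
\item (The exact constraint) The inequality $c(x)\le\gamma$ is not relaxed. Two exact linear inequalities cannot be allowed in general, since they express the subset sum problem.
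\end{itemize}
\end{remark}

\begin{proof}
We may assume that $G\neq\emptyset$ and, by scaling, that $\frac12\le\|g\|\le1$ for $g\in G$. Put $\eta:=1/\lceil14/\epsilon\rceil$ and $R_1:=(1+\eta)R$.

\emph{Step 1: centers.} Let $W$ be the set of sums of at most $\eta^{-2}$ vectors of the form $\pm\eta R_1g$ with $g\in G$. Then $|W|\le(2|G|+1)^{1/\eta^2}$. Say that $v$ \emph{belongs to} $w$ if $|g^T(v-w)|\le\eta R_1$ for all $g\in G$.

Every $v$ with $\|v\|\le R_1$ belongs to some $w\in W$. Indeed, start from $w=0_n$. If $|g^T(v-w)|>\eta R_1$, then adding $\pm\eta R_1g$ to $w$, with the appropriate sign, decreases $\|v-w\|^2$ by more than $\eta^2R_1^2$. This can happen at most $\eta^{-2}$ times.

\emph{Step 2: discretization.} We construct a finite set $V\subseteq D$. In case (D2), let $V:=D$. In case (D1), let $V:=\prod_jV_j$, with $V_j$ defined as follows. If $D_j$ is a list, $V_j$ consists of its points of norm at most $R$. Otherwise, divide $[-R,R]$ into $2n/\eta$ closed intervals of equal length, and put into $V_j$ a cheapest point of $D_j$ from each interval that meets $D_j$.

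Call $v\in V$ a \emph{target} if $c(v)\le\gamma$ and $\|v\|\le R_1$. Every $x^*$ in the statement is within distance $\eta R$ of a target $v^*$. Call $x\in D$ \emph{good for} $w$ if
\begin{equation}\label{eq:good}
c(x)\le\gamma,\qquad\|x\|\le(1+6\eta)R_1,\qquad|g^T(x-w)|\le4\eta R_1\quad(g\in G).
\end{equation}
A good point has norm at most $(1+8\eta)R\le(1+\epsilon)R$. If $v^*$ belongs to $w$ and $x$ is good for $w$, then
\[
|g^T(x-x^*)|\le4\eta R_1+\eta R_1+\eta R\le7\eta R\le\epsilon R\|g\|,
\]
which is \eqref{eq:cover}.

It is therefore enough to describe a trial, running in time polynomial in $L/\epsilon$, with the following property: if some target belongs to $w$, the trial returns a point good for $w$ with probability at least $\zeta=(L/\epsilon)^{-O(1/\epsilon^2)}$. We then run $\lceil(L+\ln|W|)/\zeta\rceil$ trials for each $w\in W$, let $S$ consist of the good points found, and apply the union bound over $W$. From now on, fix $w$ and a target $v^*$ that belongs to it.

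\emph{Step 3: the trial for} (D1). Fewer than $\eta^{-2}$ blocks of $v^*$ have norm greater than $\eta R_1$. Guess the set $J$ of these blocks, and their values, uniformly at random. The guess is correct with probability $(L/\epsilon)^{-O(1/\epsilon^2)}$, and we assume that it is. Replace $V_j$ by $\{v_j^*\}$ for $j\in J$. For $j\notin J$, delete from $V_j$ all points of norm greater than $\eta R_1$.

Let $\mathcal M$ be the polytope of fractional points satisfying
\[
\E\,c(\xi)\le\gamma,\qquad\E\|\xi\|^2\le R_1^2,\qquad|g^T(\E\xi-w)|\le\eta R_1\quad(g\in G).
\]
It contains $v^*$. Apply Lemma \ref{lem:key} with radius $R_1$ and with the least $\lambda$ such that $4^{\lambda^2}\ge100|G|$. Then $\sigma^2=O(\epsilon^{-2}\log L)$, so the procedure returns some $\mu$ with probability $L^{-O(1/\epsilon^2)}$.

Draw the blocks $\xi_j$ independently from the $\mu_j$. Put $X_j:=c_j(\xi_j)-\min_{V_j}c_j\ge0$, and let $j_0$ maximize $\E X_j$. Return the point $x$ obtained from $\xi$ by replacing block $j_0$ with a cheapest point of $V_{j_0}$. Note that $\|x-\xi\|\le2\eta R_1$. We estimate three probabilities.
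\begin{itemize}
\item With probability at least $1/13$ we have $\sum_{j\ne j_0}X_j\le\sum_j\E X_j$, that is, $c(x)\le\E\,c(\xi)\le\gamma$. This is trivial if $\E X_{j_0}=0$. Otherwise it is (R1) applied to $X_j/\E X_{j_0}$, $j\ne j_0$.
\item The variance of $\|\xi\|^2$ is at most $\sum_{j\notin J}\E\|\xi_j\|^4\le\eta^2R_1^4$. By Chebyshev's inequality, $\|\xi\|^2\le(1+8\eta)R_1^2$, and so $\|\xi\|\le(1+4\eta)R_1$, except with probability at most $1/64$.
\item By \eqref{eq:tail}, $|g^T(\xi-\E\xi)|\le\eta R_1$ for all $g\in G$, except with probability at most $1/50$.
\end{itemize}
All three events occur with probability at least $\frac1{13}-\frac1{64}-\frac1{50}>\frac1{25}$, and together they imply \eqref{eq:good}.

\emph{Step 4: the trial for} (D2). Let $\ell$ be the rank of the matroid, so that $\sqrt\ell=\|v^*\|\le R_1$. If $\ell\le2\eta^{-2}$, a uniformly random set of $\ell$ elements equals $v^*$ with the required probability. So assume $\ell>2\eta^{-2}$, which gives $\sqrt2\le\eta R_1$.

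Take $V_j=\{0,1\}$. Let $\mathcal M$ consist of the fractional points for which $\E\xi$ lies in the base polytope, has cost at most $\gamma$, and belongs to $w$. This polytope contains $v^*$ and can be separated in polynomial time \cite{GLS}. Apply Lemma \ref{lem:key}, with radius $R_1$, to the positive and negative parts $g^+,g^-\in\R^n_+$ of the vectors of $G$, using the least $\lambda$ with $4^{\lambda^2}\ge8\ell|G|$. Again it succeeds with probability $L^{-O(1/\epsilon^2)}$. Round the result to a base $\xi$ by (R2). Return the cheapest base $x$ that differs from $\xi$ by at most one exchange. Then $\|x-\xi\|\le\eta R_1$.

For $t\in\R^n_+$, expand $4^{t^T\xi}=\prod_j(1+(4^{t_j}-1)\xi_j)$, and do the same with $1-\xi_j$ in place of $\xi_j$. By (R2), inequality \eqref{eq:neg} holds for nonnegative vectors. Hence \eqref{eq:tail} applies to $g^+$ and $g^-$. It gives $|g^T(\xi-\E\xi)|\le2\eta R_1$ for all $g\in G$, except with probability at most $1/(2\ell)$.

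Let $c_0$ be the least cost of a base and put $X:=c(\xi)-c_0\ge0$. Then $\E X\le\gamma-c_0$. By Markov's inequality, $(1-1/\ell)X\le\gamma-c_0$ with probability at least $1/\ell$. Apply (R3) to $\xi$ and a cheapest base. The savings of the at most $\ell$ resulting exchanges add up to $X$, so $c(x)-c_0\le(1-1/\ell)X$. Thus \eqref{eq:good} holds with probability at least $1/(2\ell)$, and the proof is complete.
\end{proof}

We now return to the uncertain program. One list serves all cones and all vectors of radii. In particular, on a bounded domain it approximates the whole admissible set.

\begin{theorem}[\textbf{Reduction of the robust counterpart to a finite list}]\label{thm:list}
Let $\of$, $(D,c)$ and rationals $M>0$, $\gamma$, $\epsilon$ be given. A randomized algorithm computes, in time $(L/\epsilon)^{O(d^2/\epsilon^2)}$, a finite set $S\subseteq\{x\in D:c(x)\le\gamma\}$ that has the following property with high probability. For every $x^*\in D$ with $\|x^*\|\le M$ and $c(x^*)\le\gamma$, there is $x\in S$ such that
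\[
x^*\in F_r(\of)\ \Longrightarrow\ x\in F_{r'}(\of)
\]
for every $K$ and all $r,r'\in\R^m_+$ satisfying
\begin{equation}\label{eq:radii}
r_i'\le(1-\epsilon)r_i-\tfrac12\epsilon\,\omega_i,\qquad i=1,\dots,m.
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta:=\epsilon/(2d)$ and take $G$ from Lemma \ref{lem:lin}. The domain $D\times\{1\}$ is of the same type as $D$. Apply Theorem \ref{thm:cover} to it, with the vectors $(g,0)$ and accuracy $\eta$, for each radius $R=(1+\eta)^t$, $t=0,1,\dots$, up to the first one that exceeds $M+1$. There are polynomially many radii in $L/\epsilon$. Let $S$ be the union of the lists, with the last coordinate dropped.

Given $x^*$, put $\nu:=\|(x^*,1)\|$ and choose a radius with $\nu\le R\le(1+\eta)\nu$. We obtain $x\in S$ such that $\nu':=\|(x,1)\|\le(1+\eta)^2\nu$ and
\[
|g^T(x-x^*)|\le\eta(1+\eta)\nu\|g\|\qquad(g\in G).
\]
Since $(1+\eta)^{2d}\le e^\epsilon$, we have $(\nu')^d\le e^\epsilon\nu^d$, and Lemma \ref{lem:lin} gives
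$|\of_i(x)-\of_i(x^*)|\le\frac12\epsilon\,\omega_ie^\epsilon\nu^d$. By \eqref{eq:radii},
\[
|\of_i(x)-\of_i(x^*)|+r_i'(\nu')^d\le e^\epsilon(1-\epsilon)r_i\nu^d\le r_i\nu^d.
\]
So the box in \eqref{eq:box} for $(x,r')$ is contained in the box for $(x^*,r)$. Proposition \ref{prop:box} completes the proof.
\end{proof}

\begin{theorem}[\textbf{Lower/Upper bounds for the radius of robust feasibility}]\label{thm:rrf}
Given $\of$, $D$ and $\epsilon$, a randomized algorithm computes in time $(L/\epsilon)^{O(d^2/\epsilon^2)}$ a finite set $S\subseteq D$ such that, with high probability, the number $\widehat\rho:=\sup_{x\in S}\psi(x)$ satisfies
\[
(1-\epsilon)\rho(\of)-\epsilon\,\omega\le\widehat\rho\le\rho(\of)
\]
for every closed cone $K\subsetneq\R^m$. The second inequality always holds.
\end{theorem}

\begin{proof}
Choose a rational $0<\delta<\epsilon\omega/2$ of polynomial size, and take $M$ from Lemma \ref{lem:trunc}. Apply Theorem \ref{thm:list} with $c=0$ and $\gamma=0$. The upper bound follows from Proposition \ref{prop:box}.

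For the lower bound we may assume that $(1-\epsilon)\rho(\of)-\epsilon\omega>0$. There is $x^*\in D$ with $\|x^*\|\le M$ and $t:=\psi(x^*)\ge\rho(\of)-\epsilon\omega/2$. Put
\[
t':=(1-\epsilon)t-\tfrac12\epsilon\omega\ge(1-\epsilon)\rho(\of)-\epsilon\omega>0.
\]
Since $x^*\in F_{t1_m}(\of)$, some $x\in S$ lies in $F_{t'1_m}(\of)$. Hence $\psi(x)\ge t'$.
\end{proof}

\section{Bounds for Radius of Robust Feasibility of MILPs, MIPPs, MISOCPs \& MISDPs}

To use Theorem \ref{thm:rrf}, it remains to evaluate $\phi_K$ at the points of the list. Irrational values are computed to any prescribed number of digits. We call a number that satisfies \eqref{eq:main} an \emph{$\epsilon$-estimate}.

\begin{corollary}[\textbf{Approximation schemes for uncertain MILPs, MIPPs and MISOCPs}]\label{cor:ptas}
Let $K$ be a product of nonnegative orthants and second-order cones. The following tasks can be carried out with high probability.
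\begin{enumerate}
\item[(a)] In time $(L/\epsilon)^{O(d^2/\epsilon^2)}$, find an $\epsilon$-estimate of the RRF and, if it is positive, a point of $D$ with that margin.
\item[(b)] Let rational $r,r'\in\R^m_+$ satisfy \eqref{eq:radii}, and suppose that $(P_r)$ has a feasible point of norm at most $M$ and cost at most $\gamma$. In the same time, find a feasible point of $(P_{r'})$ of cost at most $\gamma$.
\item[(c)] Suppose that $\omega\le\chi\,\rho(\of)$ for a given $\chi\ge1$. In time $(\chi L)^{O(d^2\chi^2)}$, find a point of $D$ with margin at least $\rho(\of)/2$. In particular, this point is feasible for the nominal program.
\end{enumerate}
\end{corollary}

\begin{proof}
For $K=\R^m_+$ we have $\phi_K(y)=\max\{0,\min_i(-y_i)\}$. For $K=\{y:y_m\ge\|(y_1,\dots,y_{m-1})\|\}$, the box $y+\prod_i[-t_i,t_i]$ lies in $-K$ if and only if
\[
\big\|(|y_1|+t_1,\dots,|y_{m-1}|+t_{m-1})\big\|\le-y_m-t_m.
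\]
So $\phi_K(y)$ is zero or a root of an explicit equation of degree at most two. Products are treated factor by factor. Thus margins and membership in $F_{r'}(\of)$ can be evaluated in polynomial time. Parts (a) and (b) follow from Theorems \ref{thm:rrf} and \ref{thm:list}. Part (c) is (a) with $\epsilon=1/(2+2\chi)$.
\end{proof}

When $c$ takes integer values, bisection on $\gamma$ in (b) gives a point whose cost is at most the optimal value of $(P_r)$ over $\|x\|\le M$. The ratio $\omega/\rho(\of)$ is a discrete analogue of Renegar's condition number \cite{Ren}. Part (c) says that mixed-integer polynomial systems of bounded degree and bounded condition number can be solved exactly in randomized polynomial time, in any dimension.

For semidefinite constraints, identify a symmetric $q\times q$ matrix with the vector of its upper triangular entries, the off-diagonal ones being multiplied by $\sqrt2$.

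\begin{corollary}[\textbf{Tractable bounds for uncertain MISDPs}]
Let $K=S^q_+$. By solving one semidefinite program of polynomial size for each point of the list in Theorem \ref{thm:rrf}, one obtains a number $\widetilde\rho$ such that, with high probability,
\[
\tfrac2\pi\big((1-\epsilon)\rho(\of)-\epsilon\omega\big)\le\widetilde\rho\le\rho(\of).
\]
\end{corollary}

\begin{proof}
The coordinate vectors correspond to matrices $E_i$ of rank at most two. Put
\[
\widetilde\phi(Y):=\sup\Big\{t\ge0:\ \exists X_i\ \text{with}\ X_i\succeq tE_i,\ X_i\succeq-tE_i,\ \sum_iX_i\preceq-Y\Big\}.
\]
The matrix cube theorem of Ben-Tal and Nemirovski \cite{BN}, for rank two, states that $\widetilde\phi\le\phi_K\le\frac\pi2\widetilde\phi$. Use $\widetilde\phi$ in place of $\phi_K$ in the definition of $\widehat\rho$.
\end{proof}

Next, we show that the exponent cannot be improved and that the shape of the uncertainty set matters. Consider binary linear programs, that is, $D=\{0,1\}^n$, $K=\R^m_+$ and $d=1$. Let each row $(a_i,b_i)$ range over an $\ell_p$-ball, and let $1/p+1/p'=1$. The RRF and the scale of the data are then
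\[
\rho_p:=\max_{x\in D}\frac{\max\{0,\min_i(-\overline a_i^Tx-\overline b_i)\}}{\|(x,1)\|_{p'}},\qquad\omega^{(p)}:=\max_i\|\overline a_i\|_p.
\]
Define $\epsilon$-estimates by \eqref{eq:main} with these two quantities.

We use the Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR} in its randomized, bounded-occurrence form. It asserts that there are $\alpha,\beta>0$ and $\Delta\in\mathbb N$ for which the following problem has no bounded-error algorithm running in time $O(2^{\alpha N})$. Given a 3-CNF formula with $N$ variables, each occurring at most $\Delta$ times, distinguish the case where it is satisfiable from the case where every assignment violates at least $\beta N$ clauses.

\begin{theorem}[\textbf{Optimality and other uncertainty sets}]\label{thm:lower}
The following statements hold for binary linear programs.
\begin{enumerate}
\item[(a)] Let $p=2$. Under Gap-ETH, no randomized algorithm computes $\epsilon$-estimates in time $h(\epsilon)L^{o(1/\epsilon^2)}$, for any function $h$.
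\item[(b)] Let $p=\infty$. Under Gap-ETH, there is $\epsilon>0$ for which no randomized algorithm computes $\epsilon$-estimates in time $L^{o(\log L)}$.
\item[(c)] Let $p=1$. Computing $\epsilon$-estimates is NP-hard for $\epsilon<1/12$.
\item[(d)] For every fixed rational $p\in(1,\infty)$ and every fixed $\epsilon$, an $\epsilon$-estimate can be computed in randomized polynomial time.
\end{enumerate}
\end{theorem}

The proof is in the appendix.

\subsection*{Robust Separability in Uncertain Sparse SVMs}

Let $(\overline u_i,\alpha_i)\in\B_n\times\{-1,1\}$, $i=1,\dots,m$, be training data in which both labels occur. The robust support vector machine studied in \cite{GJL} has the constraints
\[
\alpha_i(u_i^Tx+x_0)\ge1\qquad\text{for all }u_i\in\overline u_i+r\B_n,\quad i=1,\dots,m.
\]
We add the requirement that the classifier uses at most $\ell$ features, that is, $\|x\|_0\le\ell$. Put
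\[
\Gamma(x):=\tfrac12\Big(\min_{\alpha_i=1}\overline u_i^Tx-\max_{\alpha_i=-1}\overline u_i^Tx\Big),\qquad
\rho^{\ell}:=\max\{\Gamma(x):\|x\|\le1,\ \|x\|_0\le\ell\}\in[0,1].
\]
A suitable $x_0$ exists exactly when $\Gamma(x)\ge1+r\|x\|$. By homogeneity, the sparse robust problem is feasible if and only if $r<\rho^\ell$.

\begin{corollary}[\textbf{Radius of robust separability with few features}]
In time $(L/\epsilon)^{O(1/\epsilon^2)}$, with an exponent that does not depend on $\ell$, one finds with high probability a vector $x$ with $\|x\|\le1$, $\|x\|_0\le\ell$ and $\Gamma(x)\ge\rho^\ell-\epsilon$.
\end{corollary}

\begin{proof}
Let each $D_j$ consist of the piece $\{0\}$, of cost $0$, and the piece $\R$, of cost $1$. Apply Theorem \ref{thm:cover} with $G=\{\overline u_1,\dots,\overline u_m\}$, $R=1$, $\gamma=\ell$ and accuracy $\epsilon/2$. A maximizer of $\Gamma$ on $S$ has value at least $\rho^\ell-\epsilon/2$. Divide it by $1+\epsilon/2$, and note that $(\rho^\ell-\epsilon/2)/(1+\epsilon/2)\ge\rho^\ell-\epsilon$.
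\end{proof}

\section{Conclusions}

We have shown that, under ball uncertainty, neither integrality nor nonconvexity prevents the RRF from being calculated to any fixed normalized accuracy in randomized polynomial time. This gives an answer to the question on discrete nonlinear problems raised in \cite{GJL}, with an exponent whose dependence on the accuracy is optimal under Gap-ETH.

The result is a complexity statement, and the constants in the exponent are far too large for direct use. The running time needed for an informative estimate grows quickly as $\rho(\of)/\omega$ decreases, which Theorem \ref{thm:lower} shows to be necessary. Moreover, the only constraints that may be free of uncertainty are $x\in D$ and one bound on $c$.

It would be of interest to know whether Lemma \ref{lem:key} can be derandomized, whether the factor $d^2$ in the exponent is needed, and whether Theorem \ref{thm:cover} extends to paths or perfect matchings.

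\appendix
\section*{Appendix: Proofs of the Auxiliary Results and of Theorem \ref{thm:lower}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Fix $f=\of_i$ and write $\nabla f(z)=\sum_{|\beta|\le d-1}g_\beta z^\beta$. The $j$th coordinate of $g_\beta$ is $(\beta_j+1)f_{\beta+e_j}$, where $e_j$ is the $j$th unit vector. Let $G$ consist of the nonzero vectors $g_\beta$ of all the rows. Since $\binom{d-1}{\alpha-e_j}=\frac{\alpha_j}d\binom d\alpha$ when $\alpha_j\ge1$,
\[
\sum_\beta\binom{d-1}\beta^{-1}\|g_\beta\|^2=\sum_\alpha d\,|\alpha|\binom d\alpha^{-1}f_\alpha^2\le d^2\omega_i^2.
\]
Every $z$ on the segment from $x$ to $x'$ satisfies $\|(z,1)\|\le R$. By the Cauchy--Schwarz inequality,
\[
|\nabla f(z)^T(x-x')|\le\tau\sum_\beta\|g_\beta\|\,|z^\beta|\le\tau d\,\omega_i\|(z,1)\|^{d-1}.
\]
Integrating along the segment proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:trunc}}]
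In case (D2), take $M=n$. In case (D1), let the integer $B\ge1$ bound the norms of all listed vectors and all finite endpoints of pieces.

Let $H$ be the homogenization of $\of$ in degree $d$, and put $\Lambda:=d\max_i\sum_\alpha|\of_{i,\alpha}|$. Each component of $H$ is $\Lambda$-Lipschitz on $\B_{n+1}$. Hence
\[
\psi(x)=\phi_K\Big(H\big((x,1)/\|(x,1)\|\big)\Big)
\]
is a $\Lambda$-Lipschitz function of the unit vector $(x,1)/\|(x,1)\|$. Put $M_0:=2\Lambda(Bn+1)/\delta$ and $M:=M_0+Bn+1$.

Let $x\in D$ with $\|x\|>M$, and put $t:=M_0/\|(x,1)\|<1$. We define $x'\in D$ block by block. If $\|x_j\|\le B$, let $x_j':=x_j$. If $x_j$ is a scalar greater than $B$, its piece contains every integer that is at least $B$, and we let $x_j':=\max\{B,\lceil tx_j\rceil\}$. The case $x_j<-B$ is symmetric.

In all cases $\|x_j'-tx_j\|\le B$, so $\|(x',1)-t(x,1)\|\le Bn+1$. Thus $\|x'\|\le M$, and the unit vectors in the directions $(x,1)$ and $(x',1)$ differ by at most $2(Bn+1)/M_0$. Therefore $\psi(x')\ge\psi(x)-\delta$.
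\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
For $\epsilon\le1/2$, an $\epsilon$-estimate distinguishes $\rho_p=0$ from $\rho_p>2\epsilon\omega^{(p)}$. For a clause $C$, let $e_C(x)$ be one minus the number of its true literals. This affine function of $x\in\{0,1\}^N$ equals $1$ if $C$ is violated, and is nonpositive otherwise. In (a) and (b) we start from a formula as in Gap-ETH, with $\beta$ rational and $N$ large. It has at most $\Delta N$ clauses.

[Proof of (a)] Fix a small $\epsilon$ and put $t:=\lceil100\Delta\epsilon^2N\rceil\le\beta N/2$. Divide the clauses into $\lfloor\beta N/t\rfloor$ batches of at most $\lceil2\Delta t/\beta\rceil$ clauses each. For every set $T$ of $t$ clauses from one batch, introduce the row
\[
\sum_{C\in T}e_C(x)-t/2\le0.
\]
The program has size $L=2^{O(\epsilon^2N)}N^{O(1)}$. Its rows satisfy $\|\overline a_i\|_\infty\le\Delta$ and $\|\overline a_i\|_1\le3t$, so $\omega^{(2)}\le\sqrt{3\Delta t}$.

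If the formula is satisfiable, then
\[
\rho_2\ge\frac t{2\sqrt{N+1}}\ge\sqrt{\frac t{24\Delta N}}\ \omega^{(2)}>2\epsilon\,\omega^{(2)}.
\]
If every assignment violates $\beta N$ clauses, then every assignment violates $t$ clauses of some batch, and $\rho_2=0$. For sufficiently small $\epsilon$, an algorithm with the stated running time would separate the two cases in time $O(2^{\alpha N})$.

[Proof of (b)] We group the variables as in the birthday reductions of \cite{AIM}. Put $k:=\lceil\sqrt N\rceil$ and $\delta:=\beta/(9\Delta)$. Divide the variables into $k$ groups of at most $k$ variables each. Introduce a binary variable $x_{j,z}$ for each group $j$ and each assignment $z$ of that group. Redefine $e_C(x)$ by replacing each literal with the sum of those $x_{j,z}$ of its group for which $z$ makes it true.

A clause shares a group with fewer than $3\Delta k$ other clauses. Hence the clauses can be colored greedily with $3\Delta k$ colors so that clauses of one color involve disjoint sets of groups. In particular, each color has at most $k$ clauses. For every set $T$ of clauses of one color and every set $J$ of groups, introduce the rows
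\[
\sum_{C\in T}e_C(x)-\delta k\le0,\qquad\sum_{j\in J}\Big(\sum_zx_{j,z}-1\Big)-\delta k\le0.
\]
Then $L=2^{O(\sqrt N)}$ and $\omega^{(\infty)}\le3$. A satisfying assignment gives $\rho_\infty\ge\delta k/(k+1)\ge\delta/2$.

Conversely, let a binary $x$ satisfy all the rows. Then at most $\delta k$ groups have more than one selected assignment, and at most $\delta k$ clauses of each color have $e_C(x)=1$. Give each group one of its selected assignments, or any assignment if none is selected. A violated clause either involves a group with several selections or has $e_C(x)=1$. So at most $\Delta\delta k^2+3\Delta\delta k^2<\beta N$ clauses are violated. Hence $\rho_\infty=0$ in the second case of Gap-ETH. For $\epsilon<\delta/12$, an algorithm running in time $L^{o(\log L)}=2^{o(N)}$ would contradict the hypothesis.

[Proof of (c)] For any 3-CNF formula, take the rows $e_C(x)-\frac12\le0$, with the original definition of $e_C$. Here $\omega^{(1)}\le3$ and $\|(x,1)\|_\infty=1$. We have $\rho_1\ge1/2$ if the formula is satisfiable, and $\rho_1=0$ otherwise.

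[Proof of (d)] Scale the rows by a common factor so that $\frac12\le\omega^{(p)}\le1$, and let $\epsilon<1/10$. Suppose that $\rho_p>0$ is attained at a point $x^*$ with $\ell$ ones. We test $x=0_n$ directly and try every $\ell\ge1$.

If $p\ge2$, put $\tau:=\epsilon$ and obtain $g_i$ from $\overline a_i$ by setting to zero the entries of modulus less than $\tau\ell^{-1/p}$. If $p<2$, put $\tau:=\epsilon^{-1/(p-1)}$ and set to zero the entries of modulus greater than $\tau\ell^{-1/p}$. In both cases $\|g_i\|^2\le(\tau\ell^{-1/p})^{2-p}$, that is,
\[
\sqrt\ell\,\|g_i\|\le\tau^{1-p/2}\ell^{1/p'}.
\]
Apply Theorem \ref{thm:cover} to the $g_i$, with $c=0$, $\gamma=0$, a rational $R\in[\sqrt\ell,(1+\epsilon)\sqrt\ell]$, and a fixed rational accuracy at most $\epsilon\tau^{p/2-1}\le\epsilon$. The list contains a point $x$ with at most $(1+\epsilon)^4\ell\le2\ell$ ones and with $|g_i^T(x-x^*)|\le2\epsilon\ell^{1/p'}$ for all $i$.

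It remains to bound the effect of the deleted entries. If $p\ge2$, they contribute at most $3\ell\cdot\epsilon\ell^{-1/p}=3\epsilon\ell^{1/p'}$ to $|\overline a_i^T(x-x^*)|$. If $p<2$, their moduli add up to at most $(\tau\ell^{-1/p})^{1-p}=\epsilon\ell^{1/p'}$. Hence
\[
|\overline a_i^T(x-x^*)|\le5\epsilon\|(x^*,1)\|_{p'},\qquad\|(x,1)\|_{p'}\le(1+\epsilon)^4\|(x^*,1)\|_{p'}.
\]
The margin of $x$ is therefore at least $(\rho_p-5\epsilon)/(1+\epsilon)^4\ge(1-4\epsilon)\rho_p-5\epsilon$. So the largest margin on the lists is a $10\epsilon$-estimate. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\end{document}
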